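# A short proof of the phase transition for $p$-resistances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the phase transition theorem of Alamgir and von Luxburg for $p$-resistances on geometric graphs in $\mathbb R^d$. Their theorem says that the global part of the resistance dominates for $p<p^*=1+1/(d-1)$, and that only the degrees of the endpoints matter for $p>p^{**}=1+1/(d-2)$. We obtain the first statement from Hölder's inequality and an edge count, and the second from one random path and the triangle inequality. The second argument works for all $p>p^*$, so it also closes the gap between the two thresholds. It uses two conditions that are implicit in the original proof, and we show that the statement is false if either is omitted.

## 1 Introduction

The $p$-resistance between two vertices is the smallest $\ell_p$-energy of a unit flow between them. For $p=2$, von Luxburg et al. (2011) showed that on large geometric graphs it is asymptotically a function of the two degrees alone. Alamgir and von Luxburg (2011, Theorem 3) found that this degeneracy persists for $p>p^{**}$ and disappears for $p<p^*$. They conjectured that $p^*$ is the true threshold.

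Their proof, the only one we know of, bounds the local and the global part of the resistance separately from above and below. It uses two graph contractions, a monotonicity principle for $p$-resistances, a rerouting of the optimal flow, and a flow built from rings and slices.

Our first contribution is a proof that needs none of these constructions. Second, the same proof establishes the conjectured threshold. Third, for $p=2$ and $d=3$ it removes a logarithmic factor from an error bound of von Luxburg et al. (2011). The tools are classical: the method of random paths, and the summation in the textbook proof of Morrey's inequality. Section 5 discusses these sources.

## 2 Intuition and main results

Let $G=(V,E)$ be an unweighted graph with degrees $d_u$, and let $s\ne t$ lie in the same component. A *unit flow* from $s$ to $t$ is an antisymmetric function $i$ on $V\times V$ that vanishes on non-adjacent pairs and satisfies
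$$\sum_v i(u,v)=\mathbf 1_{u=s}-\mathbf 1_{u=t}.$$
For $e=\{u,v\}$ we write $|i_e|=|i(u,v)|$. Norms are taken over undirected edges, and $q$ is defined by $1/p+1/q=1$.

**Definition 1 ($p$-resistance and its parts)** *For $p\ge1$, let $R_p(s,t)$ be the minimum of $\|i\|_p^p$ over unit flows from $s$ to $t$, and let $i^*$ be any minimizer. For a geometric graph with connection radius $r$, call an edge local if both its ends lie in $B(s,Cr)$ or both lie in $B(t,Cr)$. Put*
$$R_p^{local}=\sum_{e\text{ local}}|i_e^*|^p,\qquad R_p^{global}=R_p-R_p^{local},\qquad L=\frac1{d_s^{p-1}}+\frac1{d_t^{p-1}}.$$

The radius $r$, the constant $C$ and the typical degree $\tau=\tau_n$ are specified in Section 4. The definition agrees with the original one whenever the two balls are disjoint. If they overlap, we count each edge once, so that the global part cannot be negative.

**Theorem 2 (Phase transition)** *Let $(G_n)$ be geometric graphs in $\mathbb R^d$, $d\ge2$, that satisfy the assumptions of Section 4. Fix distinct vertices $s,t$ and let $p^*=d/(d-1)$. As $n\to\infty$:*

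1. *If $1\le p<p^*$ and $\tau_n=n^{o(1)}$, then $R_p^{global}/R_p^{local}\to\infty$.*
2. *If $p>p^*$ and $\tau_n\to\infty$, then $R_p^{local}/R_p^{global}\to\infty$ and $R_p/L\to1$.*

The original theorem has $d>2$, and $p>p^{**}$ in Part 2.

The reason for Part 1 is that a unit of flow has to travel a fixed distance along short edges. For $p<p^*$ this costs a positive power of $n$, and there are too few local edges to pay for it.

For Part 2 we send the flow along a random path that fans out like a cone. After $k$ steps the path is spread over about $k^d$ regions of diameter $r$, each offering about $\tau^2$ edges. The $k$-th step therefore has $\ell_p$-norm of order $(\tau^2k^d)^{-1/q}$. These norms are summable exactly when $q<d$, that is, when $p>p^*$. Because we add norms, we never need to know how different steps overlap.

## 3 Flows on a fixed graph

We need two elementary facts.

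**Proposition 3 (Optimal flows and random paths)**

1. *An optimal flow satisfies $|i_e^*|\le1$ on every edge.*
2. *Let $(W_k)$ be a random vertex sequence of fixed length from $s$ to $t$, in which consecutive vertices are equal or adjacent. Put*
$$f_k(u,v)=P(W_k=u,W_{k+1}=v)-P(W_k=v,W_{k+1}=u).$$
*Then $\sum_kf_k$ is a unit flow from $s$ to $t$. If $(W_k,W_{k+1})$ takes each value with probability at most $\pi_k$, then $\|f_k\|_\infty\le\pi_k$ and $\|f_k\|_p\le\pi_k^{1/q}$.*

**Proof.** *Part (1).* Orient the edges that carry flow in the direction of $i^*$. There is no directed cycle, since reducing the flow around it would lower the energy. Given an edge $u\to v$, let $A$ be the set of vertices from which $u$ can be reached, including $u$. No edge enters $A$, and $v\notin A$. Hence $i^*(u,v)$ is at most the net flow out of $A$, which is at most $1$.

*Part (2).* We have $\sum_vf_k(u,v)=P(W_k=u)-P(W_{k+1}=u)$, which telescopes over $k$. Clearly $\|f_k\|_\infty\le\pi_k$ and $\|f_k\|_1\le1$, so $\|f_k\|_p^p\le\pi_k^{p-1}$. $\square$

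## 4 Geometric graphs and the proof of Theorem 2

The vertices of $G_n$ are $n$ points of a fixed set $M\subset\mathbb R^d$. There are radii $0<r\le R\le Cr$, depending on $n$, and we put $\tau=nr^d$. Implied constants may depend on $p,d,M,s,t$ and on the constants in the assumptions, but not on $n$.

**General assumptions** (Alamgir and von Luxburg, 2011).

1. For every vertex $x$, the balls $B(x,r)$ and $B(x,R)$ contain $\Theta(\tau)$ vertices.
2. Every vertex $x$ is adjacent to all other vertices in $B(x,r)$ and to none outside $B(x,R)$.
3. $M$ is compact and connected, with connected interior. For some $\alpha>0$ and all small $\varepsilon$, we have $\operatorname{vol}(B(x,\varepsilon)\cap M)\ge\alpha\operatorname{vol}B(x,\varepsilon)$ at every $x\in\partial M$.

In particular $r=O(1)$ and all degrees are $O(\tau)$. If $\tau\to\infty$, all degrees are $\Theta(\tau)$ and $L=\Theta(\tau^{1-p})$.

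Part 1 needs nothing more. For Part 2, the original proof (Proposition 8 there) treats rings around $s$ and $t$, and the straight region between them, as lying in $M$. It also takes rings of width $r/2$ to contain their proportional share of the points. We make these tacit requirements explicit as follows.

**Assumptions for Part 2.**

4. For some constant $0<\theta<1/2$, every ball $B(x,\theta r)$ with $x\in M$ contains $\Omega(\tau)$ vertices.
5. The points $s,t$ are interior to $M$, or else $M$ is the closure of a Lipschitz domain (for example, a convex body).

Section 4.3 verifies them for the standard random models. The supplementary material shows that Part 2 is false if either is dropped, even for $p>p^{**}$.

### 4.1 A lower bound and the proof of Part 1

For any unit flow, $\sum_{\{u,v\}\in E}i(u,v)(u-v)=\sum_u u\sum_vi(u,v)=s-t$. Edges have length at most $R$, so Hölder's inequality gives
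$$|s-t|\le R\,\|i\|_1\le R\,|E|^{1-1/p}\,\|i\|_p .$$
Since $|E|=O(n\tau)$, it follows that
$$R_p=\Omega\big(r^{-p}(n\tau)^{1-p}\big)=\Omega\big(n^{1-p/p^*}\,\tau^{1-p-p/d}\big).\tag{1}$$

The balls $B(s,Cr)$ and $B(t,Cr)$ are covered by $O(1)$ sets of diameter less than $r$. By Assumption 1 they contain $O(\tau)$ vertices, and hence $O(\tau^2)$ edges. Proposition 3(1) gives $R_p^{local}=O(\tau^2)$.

If $p<p^*$ and $\tau=n^{o(1)}$, then (1) grows like a positive power of $n$, while $R_p^{local}\le n^{o(1)}$. Therefore $R_p^{global}/R_p^{local}=R_p/R_p^{local}-1\to\infty$. $\square$

### 4.2 An upper bound and the proof of Part 2

Let Assumptions 1–5 hold, with $p>1$ and $\tau\to\infty$. We choose a random chain of points in $M$ and then round it to vertices.

**Proposition 4 (A chain that fans out)** *There is an integer $N\ge2$, with $N=O(1/r)$, such that the following holds. For all neighbors $a$ of $s$ and $b$ of $t$, there are random points $a=x_0,x_1,\dots,x_N=b$ in $M$ with $|x_{k+1}-x_k|<(1-2\theta)r$ and*
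$$P\big(u\in B(x_k,\theta r)\big)=O(m_k^{-d}),\qquad m_k:=\min(k,N-k),\tag{2}$$
*uniformly in $a$, $b$, $u\in\mathbb R^d$ and $0<k<N$.*

**Proof.** Suppose that, for constants $K,\delta>0$, there is a $K$-Lipschitz curve $\gamma:[0,1]\to M$ from $a$ to $b$ with
$$B\big(\gamma(y),\,\delta\min(y,1-y)\big)\subset M\quad\text{for all }y.\tag{3}$$
Choose $N\ge 2$ of order $1/r$ with $(K+\delta)/N<(1-2\theta)r$. Draw a single point $Z$ uniformly from the unit ball, and set
$$x_k=\gamma(k/N)+\delta\,\frac{m_k}{N}\,Z .$$
These points lie in $M$, and the steps have length at most $(K+\delta)/N$. The point $x_k$ is uniform in a ball of radius $\Theta(m_kr)$, so comparing volumes gives (2).

It remains to find the curve. If $s,t$ are interior points, fix a polygonal curve $\gamma_0$ from $s$ to $t$ in the interior of $M$. Fix $\delta>0$ with $B(\gamma_0(y),2\delta)\subset M$ for all $y$. When $R\le\delta$, take
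$$\gamma(y)=\gamma_0(y)+(1-y)(a-s)+y(b-t).$$
When $R>\delta$, no curve is needed. As $M$ is compact and connected, any two of its points are linked by a chain in $M$ with a fixed number of steps shorter than $(1-2\theta)\delta/C$, repetitions allowed. For bounded $N$, condition (2) is trivial.

If $M$ is the closure of a Lipschitz domain, each of its points is the tip of a cone in $M$ of fixed height and aperture. Follow the cone axes from $a$ and $b$ into a fixed compact subset of the interior. Any two points of that subset are joined by a curve of bounded length that stays a fixed distance from $\partial M$. Concatenating the three pieces gives (3). $\square$

**Proposition 5 (Upper bound on $R_p$)** *With $S=\sum_{j=1}^Nj^{-d/q}$,*
$$R_p\le\Big(1+O\big(\tau^{-1}+\tau^{1-p}S^p\big)\Big)L .$$

**Proof.** Choose neighbors $a$ of $s$ and $b$ of $t$ uniformly and independently, and draw the chain of Proposition 4. Put $W_0=a$ and $W_N=b$. Given the chain, choose $W_k$ uniformly among the vertices in $B(x_k,\theta r)$, independently for $0<k<N$. Then $|W_{k+1}-W_k|<r$, so Proposition 3(2) applies to the sequence
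$$s,\ W_0,\ W_1,\ \dots,\ W_N,\ t .$$

We claim that for $0\le k<N$ and all vertices $u,v$,
$$P(W_k=u,\,W_{k+1}=v)=O\big(\tau^{-2}(1+m_k)^{-d}\big).\tag{4}$$
Given the chain, each of $W_1,\dots,W_{N-1}$ takes any one value with probability $O(1/\tau)$, by Assumption 4. For $0<k<N-1$, the event in (4) thus has conditional probability $O(\tau^{-2})$. It also requires $u\in B(x_k,\theta r)$, so (2) supplies the remaining factor. For $k=0$ and $k=N-1$ we have $m_k\le1$, and the second factor $O(1/\tau)$ comes from the uniform choice of $a$ or $b$. This proves (4).

Let $g=f_0+\dots+f_{N-1}$. Each value of $m_k$ occurs at most twice, and $\sum_j j^{-d}<\infty$. Proposition 3(2) and the triangle inequality therefore give
$$\|g\|_\infty=O(\tau^{-2}),\qquad \|g\|_p=O(\tau^{-2/q}S).$$

The unit flow of the whole sequence is $g$, plus $1/d_s$ on each edge out of $s$, plus $1/d_t$ on each edge into $t$. We sum its energy over the edges at $s$ only, those at $t$ only, the edge $\{s,t\}$ if present, and all others:
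$$R_p\le d_s\Big(\frac1{d_s}+O(\tau^{-2})\Big)^p+d_t\Big(\frac1{d_t}+O(\tau^{-2})\Big)^p+O(\tau^{-p})+O\big(\tau^{2(1-p)}S^p\big).$$
Since $d_s,d_t=\Theta(\tau)$, this is the claimed bound. $\square$

**Proof of Theorem 2, Part 2.** For $p>p^*$ we have $q<d$, so $S=O(1)$ and $R_p\le(1+o(1))L$.

Let $w=i^*(s,t)$, which is zero unless $s$ and $t$ are adjacent. In any case $|w|^p\le R_p\to0$. The edges at $s$ other than $\{s,t\}$ are local and carry net flow $1-w$. By Hölder's inequality their energy is at least $|1-w|^pd_s^{1-p}$. The same holds at $t$, for a disjoint set of edges. Hence
$$|1-w|^pL\ \le\ R_p^{local}\ \le\ R_p\ \le\ (1+o(1))L .\tag{5}$$
Thus $R_p^{local}/L\to1$, $R_p/L\to1$ and $R_p^{global}/L\to0$. $\square$

### 4.3 Applications

**The $\varepsilon$-graph and $k$-nearest neighbor graphs.** Draw the points i.i.d. from a density that is bounded above and away from zero on a set $M$ as in Assumption 3. Here $\tau=\Theta(n\varepsilon^d)$ or $\tau=\Theta(k)$. If $\tau/\log n\to\infty$, Assumptions 1 and 2 hold with probability tending to one (Alamgir and von Luxburg, 2011, Section 4.2).

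The same condition gives Assumption 4 with $\theta=1/3$. A ball $B(x,\rho)$ with $x\in M$ contains a ball of radius $\rho/2$ that either lies in $M$ or is centered on $\partial M$. So for bounded $\rho$ it has probability mass $\Omega(\rho^d)$. Take an $r/6$-net of $M$ with $O(r^{-d})=O(n)$ points. By the Chernoff bound, all balls of radius $r/6$ around net points contain $\Omega(\tau)$ vertices, except with probability $O(ne^{-c\tau})$ for some $c>0$. Every $B(x,r/3)$ with $x\in M$ contains one of them.

Assumption 5 holds almost surely for two given sample points whenever $\partial M$ has volume zero.

**Lattice graphs.** The degrees are bounded, so only Part 1 is relevant. It does not use Assumptions 4 and 5.

**The standard resistance distance.** For $p=2$, $d\ge3$ and non-adjacent $s,t$, Proposition 5 and (5) give
$$R_2(s,t)=\frac1{d_s}+\frac1{d_t}+O(\tau^{-2}).$$
For $d=3$, Theorems 3 and 4 of von Luxburg et al. (2011) have an additional factor of order $\log(1/r)$ in the error, which those authors suspected to be unnecessary.

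**Graphs with large degrees.** Let $1<p<p^*$ and $\tau\to\infty$. Then $S=O(r^{d/q-1})$, so $\tau^{1-p}S^p=O((nr^q)^{1-p})$. The proof of Part 2 therefore still applies if $nr^q\to\infty$. Conversely, (1) gives $R_p/L\to\infty$ if $nr^q\to0$. In particular, Part 1 does need a restriction on the growth of $\tau$.

## 5 Related proofs and results

### 5.1 Comparing the original proof and ours

For Part 1, Alamgir and von Luxburg (2011) estimate the global part by contracting slices while freezing the flow near $s$ and $t$. They estimate the local part by rerouting the optimal flow. Their Theorem 5 states a constant bound on $R_p^{local}$, which we neither use nor reprove. The crude bound $O(\tau^2)$ is enough for sub-polynomial degrees, and then only the total resistance needs a lower bound.

For Part 2, we keep their uniform first and last step and their use of Hölder's inequality at the endpoints. The difference lies in between. Their rings have volume $\Theta(k^{d-2}r^d)$, so the flow spreads within a slice before it travels towards $t$. This produces the series $\sum_k k^{-(d-2)(p-1)}$ and the threshold $p^{**}$. Our path spreads in all $d$ dimensions while it travels. Flow conservation is automatic, so nothing has to be balanced between layers.

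### 5.2 Other related work

Averaging a random path to obtain a flow is a standard method. The closest model for our chain is the proof that $\mathbb Z^3$ is transient by following a random ray (Lyons and Peres, 2016, Chapter 2; Nachmias, 2020, Section 2.6). On random geometric graphs with $p=2$, von Luxburg et al. (2011) use flows between grid cells, and Martinez-Arevalo and Mitsche (2025) use random paths.

Our way of adding the steps is borrowed from the usual proof of Morrey's inequality (Brezis, 2011, Theorem 9.12), where the integral of $y^{-d/q}$ takes the place of $S$. The bound (1) is the familiar device of testing a flow against a linear potential. Proposition 3(1) is also well known; Benjamini and Rossignol (2008, Section 6) note it for general $p$.

The exponent $d/(d-1)$ is classical on $\mathbb Z^d$. See Maeda (1977), the account of work of Soardi and Yamasaki in Benjamini and Rossignol (2008), and Cosco et al. (2021) for the critical case. In the dual problem of $q$-Laplacian regularization, El Alaoui et al. (2016) showed that the continuum limit degenerates for $q\le d$. Slepčev and Thorpe (2019) discovered the role of $nr^q$, which reappears in Section 4.3. The results of these two papers concern limits of energies and minimizers, rather than the asymptotic formula $R_p/L\to1$.

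## 6 Conclusions

The phase transition for $p$-resistances follows from two estimates: Hölder's inequality applied to the displacement of a flow, and the triangle inequality applied to the steps of a random path. Both change behavior at $p^*=1+1/(d-1)$, so there is a single threshold. Theorem 2 makes no claim at $p=p^*$. There $S=O(\log N)$, and our proof gives the conclusions of Part 2 when $\tau/(\log n)^d\to\infty$.

## SUPPLEMENTARY MATERIAL

The proof of Theorem 2 does not use the following examples. They show that, for every $p>1$, the conclusion $R_p/L\to1$ can fail if Assumption 4 or Assumption 5 is omitted. In both examples $r\to0$, and the vertices lie on a dyadic grid $h\mathbb Z^d$ with $h=o(r)$. Thus $\tau=\Theta((r/h)^d)\to\infty$.

### Assumption 4 cannot be dropped

It cannot even be relaxed to any $\theta>1/2$. Given such a $\theta$, fix $1<\lambda<\min(2\theta,2)$. Let $M=[0,1]^d$, and let $s,t$ be interior dyadic points on opposite sides of the hyperplane $x_1=1/2$.

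Take as vertices the grid points of $M$ outside the slab $|x_1-1/2|<\lambda r/2$. Join vertices at distance at most $r$, and add one edge of length at most $R=2r$ across the slab.

Assumptions 1–3 and 5 hold. Every ball $B(x,\theta r)$ with $x\in M$ reaches at least $(\theta-\lambda/2)r$ beyond the slab and contains $\Omega(\tau)$ vertices. But the added edge carries the entire flow, so $R_p\ge1$, while $L\to0$.

### Assumption 5 cannot be dropped

The cubes $Q_j=[2^{-j-1},2^{-j}]^d$, $j\ge0$, touch at the corners $c_j=2^{-j}(1,\dots,1)$, $j\ge1$. Let $M$ be the union of these cubes, the closed balls $B(c_j,8^{-j})$ for $j\ge1$, and the origin. It is compact and connected, with connected interior.

For $x\in M$ and $\varepsilon\le1$, the set $B(x,\varepsilon)\cap M$ contains a cube of side $\Omega(\varepsilon)$:

- If $\varepsilon\ge2|x|$, use a cube $Q_l\subset B(0,\varepsilon/2)$ of side $\Theta(\varepsilon)$.
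- If $x\in Q_j$ and $\varepsilon<2|x|$, use a subcube of $Q_j$.
- If $x\in B(c_j,8^{-j})$, use a cube inside that ball when $\varepsilon<2\cdot8^{-j}$. Otherwise apply the previous cases to $B(c_j,\varepsilon/2)$.

Take all grid points of $M$ as vertices, and join those at distance at most $R=r$. Then Assumptions 1–4 hold. Let $s=0$ and let $t$ be the center of $Q_0$. Let $r/h$ grow so slowly that $\tau^{p-1}=o(\log(1/r))$.

There are $\Theta(\log(1/r))$ indices $j$ with $8^{-j}\le r\le4^{-j}$. For each of them, the hyperplane through $c_j$ orthogonal to $(1,\dots,1)$ separates $s$ from $t$. Assign vertices on the hyperplane to the side of $s$. For small $r$, all points of $M$ within distance $r$ of the hyperplane lie within distance $\sqrt d\,r$ of $c_j$. The resulting cut therefore has $O(\tau^2)$ edges, and different cuts are disjoint.

Each cut carries net flow $1$, so by Hölder's inequality it contributes $\Omega(\tau^{2(1-p)})$ to the energy. Summing over the cuts gives
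$$R_p/L=\Omega\big(\tau^{1-p}\log(1/r)\big)\to\infty .$$
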